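\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\let\labelindent\relax
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newcommand{\real}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}

\title{A Short Stability Proof for Network Optimization via Smooth
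  Exact Penalty Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper gives a short, self-contained proof of the stability
  theorem of Srivastava and Cort\'es for gradient descent on a smooth
  exact penalty function driven by a distributed gradient estimator.
  One nullspace computation describes the estimator, one use of the
  chain rule gives the gradient, and one scalar inequality handles the
  interconnection. A term of the original stability condition
  disappears along the way, and the admissible timescale doubles. Read
  verbatim, the original statement is false, and we prove it with two
  corrections. Asymptotic stability holds at minimizers rather than at
  all critical points, and the sensitivity in the condition must be
  that of the entire estimator state. Quadratic programs with one
  linear constraint show that neither correction can be omitted.
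\end{abstract}

\section{Introduction}
A smooth exact penalty function reduces a constrained optimization
problem to gradient descent. Over a network, the price is that the
gradient depends on the data of all the agents. Srivastava and
Cort\'es~\cite{SC} observed that the nonlocal quantities solve linear
equations with separable data, and let the agents solve these
equations while they descend. Their main
result~\cite[Theorem~VI.1]{SC} is a condition under which the two
processes can run together stably. This paper gives a simpler proof of
that result and determines which equilibria it applies to.

\textit{Literature review:} The penalty function comes
from~\cite{GP,DG} and is built on the augmented Lagrangian
of~\cite{R}. The work~\cite{SC} adds to it the squared estimation
error to form a composite Lyapunov function, as in singular
perturbation theory~\cite{SK}. We keep that function. The closest
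other works are those of Menta et al.~\cite{MHBHD} and Hauswirth et
al.~\cite{HBHD} on feedback optimization. We take from them the idea
of measuring dissipation by the actual velocity instead of the exact
gradient. They also show, in their setting, that only minimizers can
be asymptotically stable. Their theorems assume uniform constants and
a differentiable steady-state map, whereas here the constants depend
on the state and that map is only locally Lipschitz. Discrete-time
timescale bounds appear in~\cite{CBSNC}. Our derivation of the
gradient is the classical adjoint method, in the Lagrangian form
of~\cite{C}; see~\cite{EFOS} for the evaluation of smooth exact
penalties through linear systems.

\textit{Statement of contributions:} Our first contribution is a proof
of the stability theorem that starts from the definitions and invokes
no result of the works above. It needs neither the Jacobians of the
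multiplier functions, nor a convergence analysis of the estimator, nor
a matrix definiteness test, and it works under a weaker inequality.
The proof consists of Propositions~\ref{prop:linear}
and~\ref{prop:gradient} and Theorem~\ref{thm:main}. Our second
contribution, which the proof does not use, is a pair of
counterexamples to the statement as printed in~\cite{SC}. They justify
the two places where our statement departs from it.

\section{Preliminaries}\label{sec:prelim}
We collect here the conventions and the objects used below.

\textit{Notation:} Norms are Euclidean, $A'$ is the transpose of $A$,
and $(a;b)$ stacks two vectors. We write $\one$ for the vector of
ones, $\otimes$ for the Kronecker product, and $\D^o$ for the interior
of~$\D$. The columns of $\nabla g$ are the gradients of the components
of~$g$. Maxima of vectors are entrywise. The least nonzero eigenvalue
of $A\succeq0$ is $\lambda_2(A)$.

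\textit{Graph theory:} The Laplacian $L$ of a connected undirected
graph is symmetric, and its nullspace is spanned by~$\one$.

\textit{Stability:} Our vector fields are continuous, so solutions
exist and can be continued while they stay in a compact subset of the
domain. We do not need uniqueness. A compact set is asymptotically
stable if, given any neighborhood of it, all solutions starting close
enough to the set stay in that neighborhood and approach the set.
Barbalat's lemma~\cite[Lemma~8.2]{K} states that a uniformly
continuous integrable function on $[0,\infty)$ tends to zero.

\textit{Smooth exact penalty functions:} Consider
\begin{align}\label{eq:nlp}
  \min_{x\in\D} f(x) \quad\text{s.t.}\quad g(x)\le0,\; h(x)=0,
\end{align}
where $\D\subset\real^n$ is compact and $f$, $g$, $h$ are $C^2$ maps
from $\real^n$ to $\real$, $\real^m$, $\real^p$. We assume throughout
the linear independence constraint qualification (LICQ): at each
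$x\in\D$, the gradients of all $h_k$ and of those $g_j$ with
$g_j(x)=0$ are linearly independent. Fix $\gamma\ne0$ and
$\epsilon>0$, and let
\begin{align*}
  J=[\nabla g\;\;\nabla h],\qquad N=J'J+\gamma^2\diag(g;0)^2 .
\end{align*}
Since $u'Nu=\|Ju\|^2+\gamma^2\sum_{j\le m}g_j^2u_j^2$, LICQ makes $N$
positive definite on $\D$, hence on an open set $\OO\supset\D$.
On~$\OO$, define
\begin{align*}
  w(x)&=(\lambda(x);\mu(x))=-N(x)^{-1}J(x)'\nabla f(x),\\
  c(x)&=\big(\max\{g(x),-\tfrac{\epsilon}{2}\lambda(x)\};\,h(x)\big),\\
  f^\epsilon(x)&=f(x)+w(x)'c(x)+\tfrac1\epsilon\|c(x)\|^2 .
\end{align*}
The multiplier function $w$ is $C^1$, and $c$ is locally Lipschitz.
The function $f^\epsilon$ is the penalty function
of~\cite[eq.~(7)]{SC}. Its exactness for small $\epsilon$, studied
in~\cite{DG}, motivates the algorithm but plays no role in the proofs.

\section{Problem Statement}
A group of $n$ agents communicates over a connected undirected graph
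with Laplacian~$L$. Agent $i$ controls $x_i\in\real$, the objective
in~\eqref{eq:nlp} is $f(x)=\sum_if_i(x_i)$, and each constraint
involves only some agent and its neighbors. In the algorithm
of~\cite{SC}, every agent keeps an estimate of
\begin{align}\label{eq:chi}
  \chi(x)=(w(x);\varrho(x)),\qquad \varrho(x)=N(x)^{-1}c(x),
\end{align}
and uses it to approximate its own entry of $-\nabla f^\epsilon(x)$.
Our goal is to establish the stability of this scheme. We treat in
turn the estimator (cf.\ Section~\ref{sec:linear}), the gradient (cf.\
Section~\ref{sec:gradient}), and their interconnection (cf.\
Section~\ref{sec:main}).

\section{Linear Equations with Separable Data}\label{sec:linear}
Let $N_i\in\real^{d\times d}$ and $b_i\in\real^d$, with $\sum_iN_i$
invertible. To solve $(\sum_iN_i)v=\sum_ib_i$, agent $i$ holds an
estimate $v_i\in\real^d$ and an auxiliary variable $y_i\in\real^d$.
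Stack these vectors as $\bb$, $\vv$, $\yy$, put $\zz=(\vv;\yy)$, and
define, following~\cite{SC},
\begin{align}\label{eq:P}
  \PP=\begin{pmatrix}\diag(N_i)&-L\otimes I_d\\
    L\otimes I_d&0\end{pmatrix},\qquad
  \qq=\begin{pmatrix}\bb\\0\end{pmatrix}.
\end{align}
We work on the subspace $\Z=\{(\vv;\yy)\mid\sum_iy_i=0\}$, which does
not depend on the data. Both $\PP$ and $\PP'$ vanish on
$\Z^\perp=\{(0;\one\otimes y)\mid y\in\real^d\}$, so both take values
in~$\Z$.

\begin{proposition}\longthmtitle{Invertibility on a fixed
    subspace}\label{prop:linear}
  The matrix $\PP$ maps $\Z$ bijectively onto itself, and
  $\lambda_2(\PP'\PP)$ is the minimum of $\|\PP\ee\|^2$ over unit
  vectors $\ee\in\Z$. In the solution $\zz^*\in\Z$ of $\PP\zz=\qq$,
  every estimate equals $(\sum_iN_i)^{-1}\sum_ib_i$.
\end{proposition}
\begin{IEEEproof}
  If $\PP\zz=\qq$, the second block row gives $v_1=\dots=v_n=v$, and
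  the sum of the first over the agents gives
  $(\sum_iN_i)v=\sum_ib_i$. For $\bb=0$ this forces $\vv=0$ and then
  $(L\otimes I_d)\yy=0$. Hence the nullspace of $\PP$ is
  exactly~$\Z^\perp$, and the claims follow.
\end{IEEEproof}

\section{The Gradient of the Penalty Function}\label{sec:gradient}
Here we compute $\nabla f^\epsilon$ without finding the derivative
of~$w(x)$. Regard $w=(\lambda;\mu)$ and $\varrho$ as free variables,
and consider the $C^1$ function
\begin{align*}
  F(x,w,\varrho)&=f+\mu'h+\tfrac1\epsilon\|h\|^2
  -\varrho'(Nw+J'\nabla f)\\
  &\quad+\tfrac\epsilon4\big(
  \|\max\{0,\lambda+\tfrac2\epsilon g\}\|^2-\|\lambda\|^2\big).
\end{align*}
Let $\psi=-\nabla_xF$, that is,
\begin{align*}
  \psi&=-\nabla f-\nabla g\max\{0,\lambda+\tfrac2\epsilon g\}
  -\nabla h\,(\mu+\tfrac2\epsilon h)\\
  &\quad+\big[\nabla_x(Nw+J'\nabla f)\big]\varrho .
\end{align*}
This is the map $\psi_{\text{grad}}$ of~\cite{SC}, where the matrix in
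brackets is written out as $[R;S]'$. It is continuous, and it is
Lipschitz in $(w;\varrho)$ on bounded sets, uniformly for $x\in\D$.

\begin{proposition}\longthmtitle{Adjoint formula for the
    gradient}\label{prop:gradient}
  The function $f^\epsilon$ is $C^1$ on $\OO$, and $\nabla
  f^\epsilon(x)=-\psi(x,\chi(x))$.
\end{proposition}
\begin{IEEEproof}
  Fix $x_0\in\OO$. For all $x\in\OO$ we have
  $f^\epsilon(x)=F(x,w(x),\varrho(x_0))$, by the definition of $w(x)$
  and completion of the square. At $(x_0,\chi(x_0))$ we have
  $\nabla_wF=c(x_0)-N(x_0)\varrho(x_0)=0$. Now apply the chain rule.
\end{IEEEproof}

By~\eqref{eq:chi}, $\chi$ solves $(I_2\otimes N)\chi=(-J'\nabla f;c)$.
To split this equation among the agents, let $J_i$ be the $i$th row
of~$J$. Let $E_i$ be the diagonal matrix whose $j$th entry is $1/n_j$
if $i$ is one of the $n_j$ agents involved in the $j$th constraint,
and zero otherwise. Then
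\begin{align*}
  N_i&=I_2\otimes\big(J_i'J_i+\gamma^2E_i\diag(g;0)^2\big),\\
  b_i&=(-J_i'\nabla f_i;\,E_ic)
\end{align*}
are locally Lipschitz functions of $x$ with sums $I_2\otimes N$ and
$(-J'\nabla f;c)$.\footnote{The stability proof uses nothing else
  about the splitting. The formula in~\cite[Proposition~V.1]{SC}
  weights $g_j^2$ by $1/n_j^2$; the weight $1/n_j$ is the one that
  gives the sum asserted there. As in~\cite{SC}, the data, including
  $c$, are modeled as functions of $x$ alone.} Let $\PP(x)$, $\qq(x)$
and $\zz^*(x)$ be the resulting objects of Section~\ref{sec:linear}.
Every estimate in $\zz^*(x)$ equals $\chi(x)$, and
$\zz^*=(\PP|_{\Z})^{-1}\qq$ is locally Lipschitz on~$\OO$.

\section{Stability of the Interconnected Dynamics}\label{sec:main}
The algorithm of~\cite{SC}, with timescale $\tau>0$, is
\begin{subequations}\label{eq:algo}
  \begin{align}
    \dot x_i&=\psi_i(x,v_i),\qquad i=1,\dots,n,\label{eq:algo-x}\\
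    \tau\dot\zz&=-\PP(x)'\big(\PP(x)\zz-\qq(x)\big).
  \end{align}
\end{subequations}
The component of $\zz$ in $\Z^\perp$ is constant and does not enter
the right-hand side, so we take $\OO\times\Z$ as the state space. With
$\ee=\zz-\zz^*(x)$, the estimator reads $\tau\dot\zz=-\PP'\PP\ee$.
The equilibria are therefore the states with $\ee=0$ and $\nabla
f^\epsilon(x)=0$.

Fix $r\in(0,\infty]$ and let $\Omega=\{(x,\zz)\mid x\in\D,\
\|\ee\|\le r\}$. The stability condition involves three quantities.
\begin{itemize}
\item $\lambda_2(x)=\lambda_2(\PP(x)'\PP(x))$, which is positive and
  continuous by Proposition~\ref{prop:linear}.
\item $L_\chi(x)$ is a Lipschitz constant of $\psi(x,\cdot)$ on the
  ball of radius $r$ about $\chi(x)$. A global constant corresponds to
  $r=\infty$. We also allow finite $r$ because $\psi$ may contain
  products of $w$ and~$\varrho$.
\item $K(x)=\limsup_{\tilde x\to x}\|\zz^*(\tilde
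  x)-\zz^*(x)\|/\|\tilde x-x\|$, which is bounded on $\D$ and equals
  $\|\nabla\zz^*(x)\|$ wherever $\zz^*$ is differentiable.
\end{itemize}

For $\tau=1$, \cite[Theorem~VI.1]{SC} asserts that the equilibria are
asymptotically stable if, for some $\alpha>0$,
\begin{align}\label{eq:original}
  \max_{x\in\D}\frac{1}{\lambda_2}\Big(
  \frac{(\alpha L_\chi+\kappa)^2}{4\alpha}+L_\chi\kappa\Big)<1,
\end{align}
where $\kappa$ is printed as $\|\nabla\chi\|$. The proof there
differentiates $\frac12\|\zz-\zz^*(x)\|^2$ and, in doing so,
identifies $\zz^*$ with $\chi$. The constant it requires is thus
$\kappa=K$. With that constant, \eqref{eq:original} implies the
hypothesis of the next result, which omits the term $L_\chi\kappa$.

\begin{theorem}\longthmtitle{Convergence and asymptotic stability of
    the distributed algorithm}\label{thm:main}
  Let LICQ hold on $\D$ and suppose that, for some $\alpha>0$,
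  \begin{align}\label{eq:condition}
    \sup_{x\in\D}
    \frac{\tau\,(\alpha L_\chi(x)+K(x))^2}{4\alpha\lambda_2(x)}<1 .
  \end{align}
  \begin{enumerate}[(a)]
  \item Every solution of~\eqref{eq:algo} that stays in $\Omega$
    approaches the set of equilibria.
  \item Let $X\subset\D^o$ be a nonempty compact set of critical
    points of $f^\epsilon$ with a common value $\bar f$, and let some
    neighborhood of $X$ contain no other critical point. Then
    $\E=\{(x,\zz^*(x))\mid x\in X\}$ is asymptotically stable if and
    only if $X$ consists of local minimizers of~$f^\epsilon$.
  \end{enumerate}
\end{theorem}
\begin{IEEEproof}
  With $\dot x$ standing for the right-hand side
  of~\eqref{eq:algo-x}, let
  \begin{align*}
    V=\alpha f^\epsilon(x)+\tfrac12\|\ee\|^2,\quad
    W=\alpha\|\dot x\|^2+\tfrac1\tau\lambda_2(x)\|\ee\|^2 .
  \end{align*}
  The function $W$ is continuous and vanishes only at equilibria. By
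  Proposition~\ref{prop:gradient}, the $i$th entry of $\dot x+\nabla
  f^\epsilon$ is $\psi_i(x,v_i)-\psi_i(x,\chi(x))$. On $\Omega$ its
  modulus is at most $L_\chi\|v_i-\chi(x)\|$, so $\|\dot x+\nabla
  f^\epsilon\|\le L_\chi\|\ee\|$. Let $\theta<1$ be the square root of
  the supremum in~\eqref{eq:condition}. Along a solution in $\Omega$,
  $V$ is locally Lipschitz in time and, almost everywhere,
  \begin{align}
    \dot V&=\alpha\dot x'(\dot x+\nabla f^\epsilon)
    -\ee'\tfrac{d}{dt}\zz^*(x)
    -\alpha\|\dot x\|^2-\tfrac1\tau\|\PP\ee\|^2\notag\\
    &\le(\alpha L_\chi+K)\|\dot x\|\|\ee\|-W
    \;\le\;-(1-\theta)W.\label{eq:key}
  \end{align}
  The last step uses $\alpha
  L_\chi+K\le2\theta\sqrt{\alpha\lambda_2/\tau}$ and $2ab\le a^2+b^2$.
  Both claims follow from~\eqref{eq:key} by standard reasoning, which
  we include.

  (a) Since $V$ does not increase and $\D$ is compact, the solution is
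  bounded, hence Lipschitz in time. So $W$ is uniformly continuous
  along it, and integrable by~\eqref{eq:key}. By Barbalat's lemma
  $W\to0$, and every limit point is an equilibrium.

  (b) Suppose $X$ consists of local minimizers. On any small enough
  compact neighborhood $U\subset\D^o$ of $X$ we have $f^\epsilon>\bar
  f$ off $X$, because a point of equality would be another local
  minimizer, hence critical. For finite $\delta\in(0,r]$, the sets
  $B=\{x\in U,\ \|\ee\|\le\delta\}$ are arbitrarily small compact
  neighborhoods of $\E$, and $\min_{\partial B}V>\alpha\bar f$. A
  solution starting near $\E$ has $V$ below this minimum. It therefore
  stays in $B$, and approaches $\E$ by~(a).

  If some point of $X$ is not a local minimizer, there are states
  $(x,\zz^*(x))$ arbitrarily near $\E$ with $V<\alpha\bar f$.
  By~\eqref{eq:key}, a solution from such a state cannot both stay in
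  $\Omega$ and approach~$\E$.
\end{IEEEproof}

Taking $X$ to be a point settles the asymptotic stability of each
isolated equilibrium over~$\D^o$. If the critical points in $\D$ are
all interior global minimizers, taking $X$ to be all of them shows
that the whole set of equilibria over $\D$ is asymptotically stable.
We next obtain twice the timescale bound
of~\cite[Proposition~VI.2]{SC}, read with the same constant~$K$.

\begin{proposition}\longthmtitle{Admissible timescales}
  Let $\bar L,\bar K>0$ bound $L_\chi$ and $K$ on $\D$; such bounds
  exist whenever $r<\infty$. The conclusions of
  Theorem~\ref{thm:main} hold if
  $0<\tau<\min_{\D}\lambda_2/(\bar L\bar K)$.
\end{proposition}
\begin{IEEEproof}
  For $\alpha=\bar K/\bar L$ we have $(\alpha
  L_\chi+K)^2/(4\alpha)\le\bar L\bar K$.
\end{IEEEproof}

\begin{remark}\longthmtitle{Source of the simplification}
  The state $x$ affects both terms of $V$ through $\dot x$ only, so
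  an estimate in terms of $\|\dot x\|$, as in~\cite{MHBHD,HBHD}, has a
  single cross term. The proof in~\cite{SC} works with $\|\nabla
  f^\epsilon\|$ and must expand $\dot x$ inside
  $\frac{d}{dt}\zz^*(x)$, which creates the extra term
  in~\eqref{eq:original}. All three works then pass through a
  $2\times2$ definiteness test. The general argument of~\cite{HBHD}
  also uses a converse Lyapunov theorem, which is not needed here.
  \oprocend
\end{remark}

Our last result, proved in the appendix, shows that we can neither
drop the restriction to minimizers nor replace $K$
by~$\|\nabla\chi\|$, even under~\eqref{eq:original}.

\begin{proposition}\longthmtitle{Necessity of the two
    corrections}\label{prop:examples}
  Let $\tau=1$ and $r=\infty$. Each of the following occurs for a
  problem with quadratic objective and one linear equality constraint,
  for which~\eqref{eq:algo} has a unique equilibrium:
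  \begin{enumerate}[(a)]
  \item \eqref{eq:original} holds with $\kappa=K$, hence also with
    $\kappa=\|\nabla\chi\|\le K$, and the equilibrium is not
    asymptotically stable;
  \item \eqref{eq:original} holds with $\kappa=\|\nabla\chi\|$, both
    $f$ and $f^\epsilon$ are strongly convex, and the equilibrium is
    unstable.
  \end{enumerate}
\end{proposition}

\section{Conclusions}
We have derived the stability of the distributed exact penalty
algorithm of~\cite{SC} from the single inequality~\eqref{eq:key},
after two short preparatory computations. The argument removes one
term from the stability condition and identifies the asymptotically
stable equilibria. It also shows that the auxiliary variables must be
counted when choosing the timescale. A natural next question is how
the agents can bound $K$ from local information.

\appendix
\textit{Proof of Proposition~\ref{prop:examples}.} Take the complete
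graph, so that $L=nI-\one\one'$, and let $\D$ be the unit ball. Let
$f=\frac12x'Hx$ with $H=\diag(H_i)$, let $h=a'x$, and put
$A=\diag(a)$. Then
\begin{align*}
  \chi(x)&=(-a'Hx;\,a'x)/\|a\|^2,\\
  \psi&=-Hx-(\mu+\tfrac2\epsilon a'x)a+\varrho Ha,\\
  f^\epsilon(x)&=\tfrac12x'Hx-(a'Hx)(a'x)/\|a\|^2
  +\tfrac1\epsilon(a'x)^2 .
\end{align*}
The dynamics is linear. Up to a permutation, $\PP$ consists of two
copies, one for $\mu$ and one for $\varrho$, of
\begin{align*}
  P_0=\begin{pmatrix}A^2&-L\\L&0\end{pmatrix}.
\end{align*}
The quantities in~\eqref{eq:original} do not depend on $x$, and for
$\alpha=\kappa/L_\chi$ the condition reads $2L_\chi\kappa<\lambda_2$.

\emph{(Part (a)):} Let $n=9$ and $a_i=\sqrt{27/2}$ for all~$i$. The
matrix $P_0$ multiplies $(\one;0)$ by $27/2$. On pairs of vectors
orthogonal to $\one$ it acts as
$9\left(\begin{smallmatrix}3/2&-1\\1&0\end{smallmatrix}\right)$, whose
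singular values are $18$ and $9/2$. Thus $\lambda_2=81/4$. For $H=0$,
the auxiliary part of $\zz^*$ vanishes, $L_\chi=\|a\|$ and
$K=3/\|a\|$, so $2L_\chi K=6<\lambda_2$. By continuity, the inequality
persists for $H=-\delta I$ with $\delta>0$ small. Then $f^\epsilon$ is
a nondegenerate indefinite quadratic form, and
Theorem~\ref{thm:main}(b) with $X=\{0\}$ gives the claim.

\emph{(Part (b), the data):} Let
\begin{align*}
  a&=(a_1;\,n/4;\,8\sqrt n;\,0;\dots;0),\\
  H&=\diag(0,\,n^2/16,\,0,\dots,0)+\delta I,
\end{align*}
with $a_1\ge n^3$ and $0<\epsilon\le\delta\le\frac12$. We will choose
$n$ large, then $a_1$ large, then $\delta$ small. We have
$\|Ha\|\le\|a\|$, and so
\begin{align*}
  f^\epsilon(x)\ge\tfrac\delta2\|x\|^2-\|x\|\,|a'x|
  +\tfrac1\delta(a'x)^2\ge\tfrac\delta4\|x\|^2 .
\end{align*}
Thus the quadratic forms $f$ and $f^\epsilon$ are strongly convex.

\emph{(Part (b), the condition):} Since $L_\chi\le\sqrt2\|a\|$ and
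$\|\nabla\chi\|\le\sqrt2/\|a\|$, it suffices to show $\lambda_2>4$.
Let $v,y\in\real^n$ satisfy $\one'y=0$ and $\|P_0(v;y)\|\le1$. Put
$u=A^2v-ny$, and denote averages over the agents by a bar. Then
$\|u\|\le1$ and $|v_i-\bar v|\le1/n$. From
$\sum_ia_i^2v_i=\sum_iu_i$ we get $|\bar v|\le1/n+\sqrt
n/\|a\|^2\le2/n$. Hence $|v_i|\le3/n$ and $\|v\|\le3/\sqrt n$. Since
$y_1=-\sum_{i\ge2}y_i$,
\begin{align*}
  \|y\|\le2\sum_{i\ge2}|y_i|
  \le\frac2n\Big(\frac{3(a_2^2+a_3^2)}{n}+\sqrt n\Big)
  \longrightarrow\frac38
\end{align*}
as $n\to\infty$. So $\|(v;y)\|\le2/5$ for large $n$, uniformly in
$a_1$, and $\lambda_2\ge25/4$.

\emph{(Part (b), instability):} We look for a nonzero solution
proportional to $e^{st}$ with $\operatorname{Re}s>0$. Let $(v;y)$ be
the state of the estimator of $\mu$, and let $\hat\varrho$ collect the
estimates of~$\varrho$. Put $u=A^2v-Ly+AHx$ and $\xi=2a'x/\epsilon$.
After eliminating $y=Lu/s$, the equations are
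\begin{subequations}
  \begin{align}
    (sI+H)x&=-Av-\xi a+HA\hat\varrho,\label{eq:e1}\\
    (sI+L^2)v&=-A^2u,\label{eq:e2}\\
    (sI+L^2)u&=sA(Av+Hx),\label{eq:e3}\\
    a'x&=\epsilon\xi/2,\label{eq:e4}
  \end{align}
\end{subequations}
together with the estimator of $\varrho$. The latter is driven only by
$a'x=\epsilon\xi/2$, and $sI+P_0'P_0$ is invertible, so $\hat\varrho$
is $\epsilon\xi$ times a vector analytic in~$s$. We give the agents
$4,\dots,n$ common values $v_0,u_0$ and use~\eqref{eq:e1} to
eliminate~$x$. Then \eqref{eq:e2}--\eqref{eq:e4} are nine homogeneous
linear equations in $\xi$ and $v_i,u_i$, $0\le i\le3$. A nontrivial
solution has $(x,v,y)\ne0$, since these variables determine $u$
and~$\xi$. It therefore suffices to find a zero of the determinant in
$\operatorname{Re}s>0$.

We use Hurwitz's theorem: if analytic functions on a half-plane
converge locally uniformly to a function that has a zero but is not
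identically zero, then they eventually have these two properties as
well. We may thus pass to three successive limits. In each, the
coefficients converge locally uniformly on the open right half-plane.

First let $\delta,\epsilon\to0$, which gives
$x_i=-a_i(v_i+\xi)/(s+H_i)$, with $H_i=0$ for $i\ne2$.

Second, divide~\eqref{eq:e4} and the rows $i=1$ of~\eqref{eq:e2}
and~\eqref{eq:e3} by $a_1^2$, and let $a_1\to\infty$. These three
equations become equivalent to $v_1=u_1=\xi=0$. The other six do not
contain $a_1$ and reduce to
\begin{align*}
  (s+n^2)v_i-n^2\bar v&=-a_i^2u_i,\\
  (s+n^2)u_i-n^2\bar u&=s^2a_i^2v_i/(s+H_i),
\end{align*}
for $i\in\{0,2,3\}$. Here $a_0=H_0=0$, $n\bar v=(n-3)v_0+v_2+v_3$, and
likewise for~$\bar u$.

Third, put $s=n\zeta$, divide the rows $i=0$ by $n$ and the others
by~$n^2$, and let $n\to\infty$:
\begin{align*}
  (\zeta+3)v_0&=v_2+v_3,&(\zeta+3)u_0&=u_2+u_3,\\
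  v_2-v_0&=-u_2/16,& u_2-u_0&=\zeta^2v_2,\\
  v_3-v_0&=0,& u_3-u_0&=64\zeta v_3 .
\end{align*}
The left column gives $v_3=v_0$, $v_2=(\zeta+2)v_0$ and
$u_2=-16(\zeta+1)v_0$. The last two equations on the right then
determine $u_0$ and $u_3$, and the first becomes $\pi(\zeta)v_0=0$,
where
\begin{align*}
  \pi(\zeta)&=\zeta^2(\zeta+2)^2+16(\zeta+1)^2+64\zeta\\
  &=\zeta^4+4\zeta^3+20\zeta^2+96\zeta+16 .
\end{align*}
So the limiting determinant vanishes exactly at the roots of~$\pi$. If
no root had positive real part, we could write
$\pi=(\zeta^2+p_1\zeta+q_1)(\zeta^2+p_2\zeta+q_2)$ with $p_j,q_j\ge0$.
This would give
\begin{align*}
  96=p_1q_2+p_2q_1\le(p_1+p_2)(q_1+q_2)\le4\cdot20,
\end{align*}
a contradiction. \hfill$\blacksquare$

\end{document}
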